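# THE NUMBER OF SECTIONS NEEDED FOR MINIMAX IMPEDANCE MATCHING WHEN THE LENGTHS ARE FREE

Claude

*Autonomous unpublished manuscript*

A cascade of lossless transmission lines is to match two fixed resistances, with reflection at most ε over a band whose edges have ratio $B$. The quarter-wave Chebyshev design uses on the order of $B\log(1/\varepsilon)$ sections. We ask how many are needed when the lengths are unrestricted and all multiple reflections are retained. Let ε be small, let $B$ exceed a constant, and fix $\alpha>2$. For monotone impedances and $B\le\varepsilon^{-\alpha}$, we prove that the least number has order $B\log(1+1/(B\varepsilon^2))$. For arbitrary impedances the same order holds when $\varepsilon^{-2}\log(1/\varepsilon)\le B\le\varepsilon^{-\alpha}$, and it holds to within a factor $O(\log^2(1/\varepsilon))$ for smaller $B$. At fixed ε, the least number for monotone designs has order $\log B$, exponentially below the Chebyshev count. Arbitrary impedances can then save at most a further factor $O(\log\log B)$.

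*Key words:* Minimax Optimization, Computer-Aided Circuit Design, Transmission-Line Transformers, Power Sums, Nonlinear Fourier Transform.

## 1. Introduction

Designing an $n$-section transformer between the resistances $1$ and $R>1$ amounts to solving

$$\underset{Z,\,t}{\text{minimize}}\quad F=\max_{1\le\omega\le B}|\Gamma(\omega)|, \tag{1}$$

where Γ is the reflection coefficient, and $Z_k>0$ and $t_k\ge0$ are the characteristic impedance and round-trip delay of the $k$th section.

This nonconvex problem is a standard test for minimax algorithms. Collin [6] and Riblet [15] solved it for quarter-wave sections. Bandler and Macdonald [2] treated the lengths as variables. So did Charalambous [5, Section 6.8], whose accelerated least $p$th algorithm started from unequal lengths and returned to the quarter-wave design. A local computation cannot say how much free lengths are able to gain. This paper answers that question, in order of magnitude, for wide bands.

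Let $N(B,\varepsilon)$ be the least $n\ge1$ for which some design has $F\le\varepsilon$. Let $N^+(B,\varepsilon)$ be the same number for *monotone* designs, those with $1\le Z_1\le\dots\le Z_n\le R$. For fixed $R$ and $\alpha>2$, small ε and a suitable constant $B_0$, we prove

$$N^+(B,\varepsilon)\asymp B\log\Big(1+\frac1{B\varepsilon^2}\Big),\qquad B_0\le B\le\varepsilon^{-\alpha}, \tag{2}$$

$$N(B,\varepsilon)\asymp\varepsilon^{-2},\qquad \varepsilon^{-2}\log(1/\varepsilon)\le B\le\varepsilon^{-\alpha}. \tag{3}$$

Thus the Chebyshev count has the best order available to monotone designs when $B_0\le B\le\varepsilon^{-2+\delta}$, for fixed $\delta>0$. Beyond $B=\varepsilon^{-2}$ it is far from optimal. At fixed small ε we obtain $N^+\asymp\log B$ and $N\ge(1-o(1))\log B/\log\log B$. Theorem 8 collects these statements.

The familiar limits on broadband devices concern reactive loads [8], the length of a taper [11] or the thickness of a stack [9]. I know of no earlier determination of the number of sections when both lengths and impedances are free.

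The closest work concerns ordinary exponential sums, to which Γ reduces if multiple reflections are discarded. Erdős and Rényi [7] made such sums small by a random choice of exponents, as did Lo [12] for antenna arrays. Andersson [1] removed their logarithmic loss, for polynomially many integer frequencies, by an estimate of Katz [10]. Lower bounds by moments are in [1, 13], and recent extrapolation bounds are in [18]. Our Theorems 1, 2 and 6 adapt the arguments of [7], [1] and [13].

The main difficulty is that the numerator of Γ can contain $2^n$ exponentials. Lower bounds that merely count terms are then exponentially too weak. Theorems 4 and 7 overcome this. The first uses a band-limited sum rule for the insertion loss; for sum rules over all frequencies see [3, 17].

## 2. Notations and assumptions

### 2.1. Notations

Put $Z_0=1$ and $Z_{n+1}=R$. There are $m=n+1$ junctions. For $0\le k\le n$ let

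$$\rho_k=\tfrac12\log(Z_{k+1}/Z_k),\qquad \gamma_k=\tanh\rho_k,\qquad x_k=t_1+\dots+t_k.$$

The *total step* is $\sum\rho_k=\lambda=\frac12\log R$. A design is monotone when every $\rho_k\ge0$.

The letters $c,C$ denote positive constants depending only on $R$, and may change from line to line. Further dependence is shown by a subscript. The constants implied by $\asymp$ may depend on $R$ and α.

We write $\operatorname{sinc}x=(\sin x)/x$ and $P_y(\omega)=y/(\pi(y^2+\omega^2))$. The Hardy spaces $H^p$ are those of the upper half-plane. The numbers $y_j$ in an exponential sum $\sum c_je^{i\omega y_j}$ are called its *delays*.

### 2.2. Assumptions

The lines are lossless and nondispersive, the junctions are ideal, and the total length is not restricted. The exact reflection coefficient is then $\Gamma=b/a$, where

$$\begin{pmatrix}a(-\omega)&b(\omega)\\ b(-\omega)&a(\omega)\end{pmatrix}
=\prod_{k=0}^{n}\begin{pmatrix}\cosh\rho_k&e^{i\omega x_k}\sinh\rho_k\\ e^{-i\omega x_k}\sinh\rho_k&\cosh\rho_k\end{pmatrix}, \tag{4}$$

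with $k$ increasing from left to right. In particular $a(0)=\cosh\lambda$ and $b(0)=\sinh\lambda$.

A common translation of the $x_k$ changes neither $a$ nor $|b|$ on the real axis. Junctions with $\rho_k=0$ may be inserted or deleted.

### 2.3. Quoted results

We use standard facts on functions of exponential type [4], Hoeffding's inequality, and the following three theorems.

**(T)** (Turán–Nazarov [14].) There is an absolute $A\ge1$ with this property. If $f$ is an exponential sum with at most ν terms and real delays, and $E$ is a subset of positive measure of an interval $I$, then $\sup_I|f|\le(A|I|/|E|)^{\nu}\sup_E|f|$.

**(K)** (Katz [10], in the form given in [1, Section 3].) Let $q$ be prime, $r\ge2$ an integer, and $Q=q^r-1$. There are integers $0\le y_1<\dots<y_q<Q$ such that $|\sum_ke^{2\pi i\nu y_k/Q}|\le(r-1)\sqrt q$ for every integer ν not divisible by $Q$.

**(S)** (Spencer [16].) Any ν vectors in $[-1,1]^\nu$ can be given signs so that all their partial sums have maximum norm $O(\sqrt\nu)$, with an absolute constant.

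## 3. The quarter-wave transformer and the general cascade

For the Chebyshev design [6, 15],

$$\max_{1\le\omega\le B}|b|=\frac{\sinh\lambda}{T_n(\sec(\pi/(B+1)))}, \tag{5}$$

where $T_n$ is the Chebyshev polynomial. It therefore needs $n\asymp B\log(1/\varepsilon)$ when $B\ge2$ and ε is small.

For a general design, call a set of consecutive junctions a *block*, and define its $a,b,\Gamma$ by the corresponding part of the product (4). Put $h=\log|a|$, the insertion loss. On the real axis put $d=\log(|a|+|b|)$.

**Lemma 1.** *Every block has the following properties.*

(a) *On the real axis $|b|$ is even, $|a|^2=1+|b|^2$, $h=\log\cosh d$ and $|\Gamma|=\tanh d$. The quantity $d$ is subadditive when blocks are joined.*

(b) *With $\kappa=\prod\cosh\rho_k$,*

$$b=\kappa\sum_{j\ \mathrm{odd}}\ \sum_{k_1<\dots<k_j}\gamma_{k_1}\cdots\gamma_{k_j}\,e^{i\omega(x_{k_j}-x_{k_{j-1}}+\dots\pm x_{k_1})}. \tag{6}$$

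*The same sum over even $j\ge0$ gives $a$. The delays of $b$ lie between the first and last $x_k$ of the block, and those of $a$ are nonnegative.*

(c) *Both $a$ and $1/a$ belong to $H^\infty$. If a section of delay $t$ separates a left part $(a_1,b_1)$ from a right part $(a_2,b_2)$, then*

$$a=a_1a_2(1+\Lambda),\qquad \Lambda\in e^{i\omega t}H^\infty,\qquad\|\Lambda\|_\infty<1, \tag{7}$$

$$\Gamma=\Gamma_1+b_2/(aa_1). \tag{8}$$

(d) *If the block has $k$ junctions and its inner sections have total delay $T$, then for real ω and $s>0$,*

$$h(\omega)\le h(is)+sT/2+k\log^+(|\omega|/s). \tag{9}$$

**Proof.** On the real axis the product (4) has determinant one and operator norm $|a|+|b|$, and changing the sign of ω conjugates it. This gives (a). Expanding the product gives (b).

Matrix multiplication gives (8), and also the identity in (7) with $\Lambda=b_1(-\omega)b_2(\omega)/(a_1a_2)$. Assume inductively that $1/a_1,1/a_2\in H^\infty$. Then $\Lambda\in e^{i\omega t}H^\infty$ by (b). On the real axis $|\Lambda|=|\Gamma_1\Gamma_2|$, whose supremum is less than one. Hence $1/a\in H^\infty$, proving (c).

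For (d), translate the first junction to $0$ and put $D(\vartheta)=\operatorname{diag}(e^{i\vartheta/2},e^{-i\vartheta/2})$. The product (4), multiplied on the right by $D(\omega T)$, alternates between the junction matrices at $\omega=0$ and the matrices $D(\omega t_l)$. Conjugation by $2^{-1/2}\left(\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right)$ turns these into

$$\begin{pmatrix}e^{\rho_l}&0\\0&e^{-\rho_l}\end{pmatrix},\qquad
\begin{pmatrix}\cos(\omega t_l/2)&-i\sin(\omega t_l/2)\\-i\sin(\omega t_l/2)&\cos(\omega t_l/2)\end{pmatrix}.$$

Half the sum of the entries of the new product is $e^{-i\omega T/2}a(\omega)$. At $\omega=is$ every factor is nonnegative. For real ω, each matrix of the second kind is bounded entrywise, in modulus, by $\max(1,|\omega|/s)$ times its value at $is$. This gives (9). ∎

## 4. Transformers with few sections

### 4.1. Intuitive ideas

With equal delays all the reflections return in phase at a regular sequence of frequencies. The first of these must be pushed beyond $B$, which forces many short sections. With irregular delays, $m$ reflections of size $1/m$ can add to about $m^{-1/2}$ over a very wide band.

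To obtain (2) we combine the two effects. Equal spacing is kept where the steps are large, and the small steps near the ends are thinned irregularly. The next lemma accounts for multiple reflections. Put $S_k=\sum_{j\ge k}\gamma_je^{i\omega x_j}$.

**Lemma 2.** *Fix a real ω.*

(a) *If a monotone design has $|S_k|\le\sigma$ for all $k$, and $4\lambda\sigma\le1$, then $|\Gamma-S_0|\le4\lambda\sigma^2$.*

(b) *Let two monotone designs have the same positions, with $\sum\gamma_k\le\frac14$ and $\sum\tilde\gamma_k\le\frac14$. If $|S_k-\tilde S_k|\le\sigma$ for all $k$, then $|\Gamma-\tilde\Gamma|\le6\sigma$.*

**Proof.** Let $u_k$ be the reflection coefficient of the block $k,\dots,n$, let $u_{n+1}=0$, and write $e_k=e^{i\omega x_k}$. By (4), $u_k=(u_{k+1}+\gamma_ke_k)/(1+\gamma_k\bar e_ku_{k+1})$. Hence

$$u_k=S_k-\sum_{j\ge k}\gamma_j\bar e_ju_ju_{j+1}. \tag{10}$$

(a) If $k$ were the largest index with $|u_k|>2\sigma$, then $|u_k|\le\sigma+2\lambda\sigma|u_k|\le\sigma+|u_k|/2$, a contradiction. So all $|u_k|\le2\sigma$, and (10) gives the claim.

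(b) We have $|u_k|\le1$ and $|u_k-u_{k+1}|\le2\gamma_k$. The sequence $u_ju_{j+1}$ thus has total variation at most one. Summation by parts bounds $|\sum_{j\ge k}(\gamma_j-\tilde\gamma_j)\bar e_ju_ju_{j+1}|$ by $2\sigma$. With $\Delta=\max|u_k-\tilde u_k|$, equation (10) now gives $\Delta\le3\sigma+\Delta/2$. ∎

### 4.2. Very wide bands

**Theorem 1.** *For $n,B\ge2$ there is a monotone $n$-section design with $F\le C\sqrt{\log(nB)/n}$.*

**Proof.** Take $\rho_k=\lambda/m$, and choose $x_k$ independently and uniformly in $[km,(k+1)m]$. For $\omega\ge1$ we have $|\mathbb E S_k|\le2\lambda/m$. Hoeffding's inequality, applied to real and imaginary parts, gives

$$\Pr\big(|S_k-\mathbb ES_k|>2\lambda y/\sqrt m\big)\le4e^{-y^2}.$$

Apply this for every $k$ on an $m^{-3}$-net of $[1,B]$ with at most $Bm^3$ points. Since $|S_k'|\le\lambda m^2$, some choice of positions satisfies

$$|S_k|\le\sigma=2\lambda\sqrt{\log(8Bm^4)/m}+3\lambda/m \tag{11}$$

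for all $k$ throughout the band. If $4\lambda\sigma\le1$, Lemma 2(a) gives $F\le2\sigma$. Otherwise $F\le1<4\lambda\sigma$. ∎

**Theorem 2.** *For fixed $\alpha>0$ and $B\le n^\alpha$ there is a monotone $n$-section design with $F\le C_\alpha/\sqrt n$.*

**Proof.** We may assume that $n$ is large. Choose a prime $q\in[n/2,n]$ and a fixed integer $r>\alpha+1$, and take $Q,y_k$ from (K). Then $B\le Q/(2\sqrt q)$.

For a function ψ on $\{0,\dots,Q-1\}$ and real ϑ, put $\hat\psi(\vartheta)=Q^{-1}\sum_y\psi(y)e^{2\pi i\vartheta y/Q}$. Discrete Fourier inversion and (K) give, for real ξ,

$$\Big|\sum_k\psi(y_k)e^{2\pi i\xi y_k/Q}-q\hat\psi(\xi)\Big|\le r\sqrt q\sum_{\nu\bmod Q}|\hat\psi(\xi-\nu)|. \tag{12}$$

Take $\psi(y)=\sin^2(\pi y/Q)$. Extended by zero, it has second differences of absolute sum $O(1/Q)$. Thus $|\hat\psi(\vartheta)|\le C(1+|\vartheta|)^{-2}$ for $|\vartheta|\le Q/2$. Each truncation $\psi1_{y\ge y_k}$ has variation at most two, so its transform is at most $C(1+|\vartheta|)^{-1}$ in modulus there. The right side of (12) is therefore at most $C_\alpha\sqrt q$ for ψ, and at most $C_\alpha\sqrt q\log q$ for the truncations.

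Since $\hat\psi(0)=1/2$, we have $\Sigma=\sum\psi(y_k)\ge q/4$. Use $q$ junctions with

$$\rho_k=\lambda\psi(y_k)/\Sigma,\qquad x_k=2\pi\sqrt q\,y_k/Q.$$

In the band, $\xi=\omega\sqrt q$ lies in $[\sqrt q,Q/2]$. Also $\sum|\gamma_k-\rho_k|\le Cq^{-2}$. By (12), the full sum $\sum\gamma_ke^{i\omega x_k}$ has modulus at most $C_\alpha q^{-1/2}$, and every $|S_k|\le C_\alpha q^{-1/2}\log q$. Lemma 2(a) completes the proof. ∎

### 4.3. Thinning an equally spaced design

**Lemma 3.** *Let $0\le\gamma_k\le g$ for $1\le k\le\ell$, and let $M$ be a power of two. There are $\tilde\gamma_k\ge0$, at most $\ell/M$ of them nonzero, such that*

$$\Big|\sum_{k\ge j}(\tilde\gamma_k-\gamma_k)e^{ik\vartheta}\Big|\le CMg\sqrt\ell\qquad\text{for all } j \text{ and all real }\vartheta.$$

**Proof.** By Bernstein's inequality, a trigonometric polynomial of degree at most ℓ is bounded by twice its largest modulus on $7\ell$ equally spaced points. Apply (S) to the vectors of real and imaginary parts of $\gamma_ke^{ik\vartheta}/g$ at these points, in reverse order and padded with zero vectors. We obtain signs $s_k$ with $|\sum_{k\ge j}s_k\gamma_ke^{ik\vartheta}|\le Cg\sqrt\ell$ for all $j,\vartheta$.

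One of the two sequences $(1\pm s_k)\gamma_k$ has at most half as many nonzero terms as γ, and its terms are at most $2g$. Repeat this step $\log_2M$ times and add the errors. ∎

**Theorem 3.** *If $2\le B\le\varepsilon^{-2}$, then $N^+(B,\varepsilon)\le CB\log(2/(B\varepsilon^2))$.*

**Proof.** It suffices to construct, for integer $B$ and each sufficiently large integer $r$, a monotone design with at most $CrB$ junctions and $F\le C\eta$, where $\eta=e^{-r}B^{-1/2}$.

*Step 1: a target for $b$.* Let

$$w(x)=c_r\int_{|x|}^\infty t\operatorname{sinc}^{2r}(t/2r)\,dt,\qquad\int w=1.$$

The contribution of $0\le t\le1$ shows that $c_r\le2$. The function $w$ is positive and decreases with $|x|$. For $r\ge3$,

$$w(x)\le6r(2r/|x|)^{2r-2}. \tag{13}$$

Its derivative is integrable and has exponential type one, so its Fourier transform vanishes for $|\omega|\ge1$. Put $x_k=k/B$ and $w_k=w(x_k)/B$ for $k\in\mathbb Z$. By Poisson summation, $\sum w_k=1$ and $\sum w_ke^{i\omega x_k}=0$ in the band. Keep only $|k|\le k_0$, with $k_0$ so large that the discarded terms sum to at most η.

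*Step 2: realizing the target.* By (6), a design at these positions has

$$b=\kappa\sum_k(\gamma_k+\mathcal C_k(\gamma))e^{i\omega x_k},$$

where $\mathcal C_k$ collects the terms with $j\ge3$ and $k_j-k_{j-1}+\dots+k_1=k$. In such a term $k_1\le k\le k_j$. Thus $w_{k_1}\le w_k$ if $k\le0$, and $w_{k_j}\le w_k$ if $k\ge0$. Either extreme index is determined by the others. For fixed $j$ and $k$ we therefore have

$$\sum w_{k_1}\cdots w_{k_j}\le w_k/(j-1)!.$$

Let $0\le\theta\le1/8$. On the box $0\le\gamma_k\le\theta w_k$ it follows that $0\le\mathcal C_k\le\theta(\cosh\theta-1)w_k$. In the norm $\max|\gamma_k|/w_k$, the Lipschitz constant of $\mathcal C$ is at most $\sum_{j\ge3}j\theta^{j-1}/(j-1)!<1/2$. Hence $\gamma\mapsto\theta w-\mathcal C(\gamma)$ has a unique fixed point in the box, continuous in θ.

The resulting design is monotone, and $F\le\kappa\theta\eta\le\eta$. At $\theta=1/8$ its total step exceeds $1/10$. Every total step $\lambda'\in[0,1/10]$ is therefore attained.

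*Step 3: thinning.* Put $\ell=6rB$ and keep the junctions with $|k|<\ell$. For $j\ge1$, apply Lemma 3 to each of the two groups $j\ell\le\pm k<(j+1)\ell$, with $j^2\le M<2j^2$. At most $6\ell$ nonzero junctions remain. By (13), every $S_k$ changes, at every real frequency, by at most

$$C\sum_{j\ge1}j^2\,r(3j)^{2-2r}\sqrt{r/B}\le C\eta.$$

At $\omega=0$ this gives $\sum\tilde\gamma_k\le1/4$ for large $r$. By Lemma 2(b), the new design has $F\le C\eta$. The same lemma at $\omega=0$ shows that its total step is within $C_1\eta$ of $\lambda'$, for an absolute $C_1$.

Join $p=\lceil10\lambda\rceil$ copies, using $\lambda'=\lambda/p-C_1\eta$. One further junction, with step in $[0,2pC_1\eta]$, makes the total exactly λ. Subadditivity of $d$ gives $F\le C\eta$. ∎

## 5. Global lower bounds

### 5.1. Arbitrary impedances

In this subsection the impedances may oscillate and may be arbitrarily large or small. We cut the cascade at its long sections. The losses of the resulting blocks add in a weighted mean, and a short block with little mean loss can provide only a small step.

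**Theorem 4.** *If $B\ge Cm\log m$, then every $n$-section design, $n\ge1$, has $F\ge c/\sqrt n$.*

**Proof.** Put $s=27000m$. Let $L\ge1$ be an integer, to be chosen at the end, and assume $B\ge8e^6sL$. Write $I=[-B/2,B/2]$ and

$$\phi(\omega)=\operatorname{sinc}\frac{\omega}{4s}\;\operatorname{sinc}^L\frac{\omega}{4sL}.$$

This function has exponential type $1/(2s)$. On the real axis $|\phi|\le1$, and

$$\phi\ge1-\frac{\omega^2}{48s^2}\quad(|\omega|\le s),\qquad|\phi|\le\frac{4s}{|\omega|}e^{-6L}\quad(\omega\notin I). \tag{14}$$

Cut at every section of delay greater than $1/s$. Let the $j$th block have $k_j$ junctions and loss $h_j$, so that $\sum k_j=m$. Its inner delay is at most $k_j/s$. Put $J_j=\int_IP_sh_j$.

*Step 1: a block outside the band.* Fix $j$ and write $k=k_j$. By Lemma 1(c), $h_j(is)=\int P_sh_j\ge0$. We have $\int_{\mathbb R\setminus I}P_s\le1/2$ and $\int P_s\log^+(|\omega|/s)\le1$. Using (9) outside $I$ gives

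$$h_j(is)\le J_j+k+\tfrac12\big(h_j(is)+k/2\big).$$

Substituting back into (9),

$$h_j(\omega)\le2J_j+3k+k\log^+(|\omega|/s). \tag{15}$$

*Step 2: a block at low frequencies.* Let $\bar x$ be the midpoint of the block, and put

$$f=e^{-i\omega\bar x}b_j\phi^k,\qquad v=\tfrac12\log(1+|f|^2).$$

The function $f$ is bounded on the real axis and has type at most $1/y$, where $y=s/k$. On $I$ we have $v\le h_j$. Outside $I$, (14) and (15) give $|f|\le e^{2J_j-L}$, and hence $v\le2J_j+e^{-2L}$.

The function $\frac12\log(1+|f(z)e^{-iz/y}|^2)$ is bounded and subharmonic in the lower half-plane. Since $\log(1+eu)\le e\log(1+u)$ for $u\ge0$, this gives $v(\cdot-iy/2)\le e\,P_{y/2}*v$. The same argument above the line $\operatorname{Im}z=-y/2$, with the multiplier $e^{i(z+iy/2)/y}$, gives $v\le e\,P_{y/2}*v(\cdot-iy/2)$. Thus $v\le e^2P_y*v$ on the real axis.

For $|\omega_0|\le1$ we have $P_y(\omega-\omega_0)\le3kP_s(\omega)$ and $\phi(\omega_0)^{2k}\ge1/2$. Consequently

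$$h_j(\omega_0)\le2v(\omega_0)\le140k_j(J_j+e^{-2L}). \tag{16}$$

*Step 3: the cascade at low frequencies.* Put

$$Y=140m\sum_j(J_j+e^{-2L}).$$

For any block, $d=h+\log(1+\sqrt{1-e^{-2h}})\le h+\sqrt{2h}$. Subadditivity, (16) and the Cauchy–Schwarz inequality give $d\le Y+\sqrt{2Y}$ on $[-1,1]$ for the whole cascade. Since $h\le\min(d,d^2/2)$, we obtain

$$h(\omega)\le4Y\qquad(|\omega|\le1). \tag{17}$$

*Step 4: the sum rule.* Let $W=(P_s1_I)*(\phi^2/s)$. It is nonnegative, and its Fourier transform is supported in $[-1/s,1/s]$. From $\int\phi^2/s\le4\pi$ and (14),

$$\int W\le4\pi,\qquad W\le4/s,\qquad\int_{|\omega|>B}W\le e^{-2L}.$$

Also $W\ge P_s/3$ on $I$. To see this for $\omega\ge0$, restrict the convolution to $[\omega-s,\omega]$, on which $P_s\ge P_s(\omega)/2$ and the factor $\phi^2$ is at least $2/3$.

By repeated use of (7), $h-\sum h_j$ is a sum of fewer than $m$ functions $\log|1+\Lambda|$, with $\Lambda\in e^{i\omega/s}H^\infty$ and $\|\Lambda\|_\infty<1$. For each of them $W\log(1+\Lambda)$ belongs to $H^1$, and so has integral zero. Since $\log|1+\Lambda|\le\log2$, it follows that $\int_{-B}^BW\log|1+\Lambda|\ge-e^{-2L}$.

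Let $h_*$ be the maximum of $h$ in the band. Using (17),

$$\frac13\sum_jJ_j\le\int_{-B}^BWh+me^{-2L}\le4\pi h_*+\frac{32Y}{s}+me^{-2L}.$$

Insert this in the definition of $Y$. By the choice of $s$, the coefficient of $Y$ on the right is less than $1/2$. Therefore

$$\log\cosh\lambda=h(0)\le4Y\le C(mh_*+m^2e^{-2L}).$$

Choose $L=\lceil\log m+C'\rceil$, with $C'$ large enough to absorb the last term. Then $h_*\ge c/m$, and $F^2=1-e^{-2h_*}\ge c/n$. ∎

**Theorem 5.** *Let $0<\delta<1/2$. If $B\ge(Cn/\delta)^{n+1}$, then every $n$-section design has $|b(\omega)|\ge(1-2\delta)\sinh\lambda$ somewhere in the band.*

**Proof.** By (6), $b(\omega)=p(e^{i\omega t_1},\dots,e^{i\omega t_n})$, where $p$ has degree at most one in each variable. Dirichlet's theorem gives an integer $1\le\omega_1\le\lceil2\pi n/\delta\rceil^n$ with $\omega_1t_k\equiv\theta_k\pmod{2\pi}$ and $|\theta_k|\le\delta/n$.

The sum $f(y)=p(e^{iy\theta_1},\dots,e^{iy\theta_n})$ has at most $\nu=2^n$ terms and type at most δ. At integers it equals $b(y\omega_1)$. Put

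$$r=2\nu/\delta,\qquad g(y)=f(y)\operatorname{sinc}^{2\nu}(y/r),\qquad M=\max_{\mathbb R}|g|\ge\sinh\lambda.$$

On $[-r,r]$ we have $|f|\le2^\nu M$. By (T), $|g(y)|\le(2Ar/|y|)^\nu M$ for $|y|\ge r$. So $M$ is attained in $[-2Ar,2Ar]$.

Since $g$ has type at most $2\delta$, Bernstein's inequality gives $|g'|\le2\delta M$. A nonzero integer $y$ within distance one of a maximum point thus has $|b(y\omega_1)|\ge(1-2\delta)M$. Finally, $1\le|y|\omega_1\le(Cn/\delta)^{n+1}$. ∎

### 5.2. Monotone impedances

Here every coefficient in (6) is nonnegative, so $|a|\le\cosh\lambda$ and $|b|\le\sinh\lambda$ on the real axis. We use the classical majorant principle of Wiener (see [13]).

**Lemma 4.** *Let $f=\sum c_je^{i\omega y_j}$ and $f_1=\sum c_j'e^{i\omega y_j}$, with $|c_j|\le c_j'$. For $D>0$ and real $\omega_0$,*

$$\int_{|\omega-\omega_0|\le D/2}|f|^2\le2\int_{-D}^D|f_1|^2,\qquad\sum(c_j')^2\le\frac1D\int_{-D}^D|f_1|^2. \tag{18}$$

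**Proof.** The weight $(1-|\omega|/D)_+$ has integral $D$ and a nonnegative Fourier transform. Integrate $|f(\omega+\omega_0)|^2$ and $|f_1(\omega)|^2$ against it and compare term by term. For the second inequality, keep only the diagonal terms. ∎

**Theorem 6.** *For sufficiently small ε and all $B\ge\varepsilon^{-2}$,*

$$N^+(B,\varepsilon)\ge\frac{c\log B}{\varepsilon^2\log(1/\varepsilon)}.$$

**Proof.** Suppose $F\le\varepsilon$, and put $p=\lfloor\log B/(2\log(1/\varepsilon))\rfloor\ge1$. The coefficients of $b^p$ dominate those of $(\sum\rho_ke^{i\omega x_k})^p$. The latter has $\binom{n+p}{p}$ terms, whose coefficients sum to $\lambda^p$. By (18) and the Cauchy–Schwarz inequality,

$$\lambda^{2p}\binom{n+p}{p}^{-1}\le\frac1B\int_{-B}^B|b|^{2p}\le2(\varepsilon\cosh\lambda)^{2p}+\frac2B\sinh^{2p}\lambda\le(C\varepsilon)^{2p}.$$

Since $\binom{n+p}p\le(e(1+n/p))^p$, we get $n\ge cp/\varepsilon^2$ for small ε. ∎

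The next theorem is the converse of Theorem 3. Up to the first place where the junctions reach a size η, multiple reflections contribute only about $\eta^3$. A shortage of junctions forces the response to be nearly that small at most earlier times, and analyticity then prevents it from rising to η.

**Theorem 7.** *There are constants $B_0$ and $K$ such that, for $n\ge B\ge B_0$, every monotone $n$-section design satisfies*

$$F\ge B^{-1/2}e^{-3Kn/B}.$$

**Proof.** Put $L=Kn/B\ge K\ge1$ and $\eta=e^{-L}$, and suppose that $F^2B\le\eta^6$. We reach a contradiction when $K$ and $B_0$ are large. The constants $C$ below do not depend on them.

Define

$$\|f\|_*^2=\sup_{\omega_0}\int_{|\omega-\omega_0|\le B/2}|f|^2.$$

Since $\int_{-B}^B|b|^2\le C(1+F^2B)$, Lemma 4 gives $\|\Gamma\|_*\le\|b\|_*\le C$.

*Step 1: the cut.* By (18) and $m/B\le2L$, any initial sum $f=\sum_{k\le j}\gamma_ke^{i\omega x_k}$ satisfies $f(0)\le2\sqrt L\,\|f\|_*$. The full sum has $f(0)\ge\tanh\lambda$. For large $K$ there is therefore a first $j$ for which $\|f\|_*>\eta$.

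Call that sum $S^+$, and translate so that $x_j=0$. Let $S$ be the sum over $k<j$, and let $(a_1,b_1)$ belong to this possibly empty block. Then $\|S\|_*\le\eta$ and $S(0)\le2\sqrt L\,\eta$.

Put $U=a_1/\kappa_1-1$. Its coefficients are nonnegative, with sum at most $\cosh S(0)-1\le CL\eta^2$. Every term of order at least three in $b_1/\kappa_1$ occurs in $SU$, by splitting off its first junction. So the coefficients of $(b_1-a_1S)/\kappa_1$ are dominated in modulus by those of $SU$. Lemma 4, the bound $|a_1|\ge1$ and (8) now give

$$\Gamma=S+\Delta+\Psi,\qquad\|\Delta\|_*\le CL\eta^3,\qquad\Psi\in H^\infty,\qquad\|\Psi\|_*\le C, \tag{19}$$

where $\Delta=\Gamma_1-S$.

*Step 2: localization in time.* Put $\sigma=10\sqrt L/B$ and $\ell=53L/B$. Let $g_\sigma$ be the centred Gaussian density of standard deviation σ, and define

$$V_\xi f(x)=\frac1{2\pi}\int f(\omega)e^{-\sigma^2(\omega-\xi)^2/2}e^{-i(\omega-\xi)x}\,d\omega.$$

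Then

$$V_\xi S(x)=\sum_{k<j}\gamma_kg_\sigma(x-x_k)e^{i\xi x_k}. \tag{20}$$

Plancherel's theorem, with a division of the axis into intervals of length $B$, gives $\|V_\xi f\|_2\le C\|f\|_*$. For $\xi\in[B/2,3B/4]$, every frequency within $B/4$ of ξ lies in the band. For those ξ,

$$\|V_\xi\Gamma\|_2^2\le C(F^2B+e^{-\sigma^2B^2/16})\le C\eta^6. \tag{21}$$

In $V_\xi\Psi$, move the contour to $\operatorname{Im}\omega=B$. Poisson averaging does not increase $\|\cdot\|_*$, so $\|e^{-Bx}V_\xi\Psi\|_2\le Ce^{50L}$. Hence, for every ξ,

$$\|V_\xi\Psi\|_{L^2(-\infty,-\ell)}\le C\eta^3. \tag{22}$$

Let $f_x(\xi)$ be the part of (20) with $|x-x_k|\le\ell$. Outside $[-\ell,\ell]$ we have $g_\sigma\le2\eta^3g_{2\sigma}$. Also $\|\sum_{k<j}\gamma_kg_{2\sigma}(\cdot-x_k)\|_2\le C\|S\|_*\le C$. The omitted terms thus have norm at most $C\eta^3$. With (19) and (22), this gives, for every ξ,

$$\int_{-\infty}^{-\ell}|V_\xi\Gamma(x)-f_x(\xi)|^2dx\le CL^2\eta^6. \tag{23}$$

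*Step 3: times with few nearby junctions.* Let $\theta=1/(10\log(6A))$. Let $X$ be the set of $x$ having more than $\theta L$ junctions within distance ℓ. Then

$$|X|\le2\ell m/(\theta L)\le CL/K.$$

For $x\notin X$, apply (T) to $f_x$ on $[0,3B/4]$. Take for $E$ the part of $[B/2,3B/4]$ where $|f_x|^2$ is at most twice its mean over that interval. Since $|E|\ge B/8$,

$$|f_x(0)|^2\le e^{L/5}\,\frac8B\int_{B/2}^{3B/4}|f_x(\xi)|^2d\xi.$$

Integrate over $G=(-\infty,-\ell)\setminus X$ and use (21) and (23). The function $u=V_0\Gamma$ then satisfies $\|u\|_{L^2(G)}\le CL\eta^{2.9}$.

Let $w$ be the contribution of $|\omega|\le1$ to $u$. It is entire of type at most one, and $|w|\le1$ on the real axis. As in (21), $\|u-w\|_2\le C\eta^3$. For large $K$ we conclude that $\|w\|_{L^2(G)}\le\eta^{2.8}$.

*Step 4: all negative times.* On $(-\infty,0]$ we now have $|w|\le\eta^{2.8}$, except on a set of measure at most $|X|+\ell+1\le\delta L$. Here δ can be made arbitrarily small by increasing $K$ and $B_0$.

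Fix $x\le0$ and put $z=x+(L/10)e^{i\vartheta}$, with $0<|\vartheta|<\pi$. In the half-plane containing $z$, the ray $(-\infty,x]$ has harmonic measure $|\vartheta|/\pi$. The Poisson inequality for functions of type one gives

$$\log|w(z)|\le\frac L{10}-2.8L\left(\frac{|\vartheta|}\pi-\min\Big\{1,\frac{10\delta}{\pi|\sin\vartheta|}\Big\}\right).$$

The mean of $|\vartheta|/\pi$ is $1/2$, and the mean of the minimum tends to zero with δ. By subharmonicity, $|w(x)|\le\eta^{1.2}$ when δ is small. Using this outside $G$, we obtain

$$\|u\|^2_{L^2(-\infty,0)}\le CL\eta^{2.4}. \tag{24}$$

*Step 5: the contradiction.* We have $b=a\Gamma$, and $a$ has nonnegative delays and nonnegative coefficients of sum $\cosh\lambda$. Thus $V_0b$ is a combination of right translates of $u$, and it too satisfies (24). By monotonicity of the design, $0\le V_0S^+\le V_0b$.

The square of $V_0S^+$ is a sum of Gaussians centred in $(-\infty,0]$. At least half its integral therefore comes from that half-line. Cover an interval of length $B$ by $C\sqrt L$ intervals of length $1/\sigma$, and apply Lemma 4 and Plancherel's theorem:

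$$\eta^2<\|S^+\|_*^2\le C\sqrt L\int_{-1/\sigma}^{1/\sigma}|S^+|^2\le C\sqrt L\,\|V_0S^+\|_2^2\le CL^{3/2}\eta^{2.4}.$$

This is impossible for large $K$. ∎

### 5.3. The number of sections

**Theorem 8.** *Fix $R>1$ and $\alpha>2$. There are $B_0$ and $\varepsilon_0>0$, depending only on $R$, such that the following hold for $B\ge B_0$ and $0<\varepsilon\le\varepsilon_0$.*

(a) *If $B\le\varepsilon^{-\alpha}$, then $N^+(B,\varepsilon)\asymp B\log(1+1/(B\varepsilon^2))$.*

(b) *We have $N(B,\varepsilon)\ge c\min\{\varepsilon^{-2},B/\log B\}$. If $\varepsilon^{-2}\log(1/\varepsilon)\le B\le\varepsilon^{-\alpha}$, then $N(B,\varepsilon)\asymp\varepsilon^{-2}$.*

(c) *If $B\ge\varepsilon^{-2}$, then*

$$\frac{c\log B}{\varepsilon^2\log(1/\varepsilon)}\le N^+(B,\varepsilon)\le\frac{C\log B}{\varepsilon^2}.$$

(d) *For fixed ε and $B\to\infty$, $N(B,\varepsilon)\ge(1-o(1))\log B/\log\log B$.*

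**Proof.** (a) The upper bound is Theorem 3 when $B\le\varepsilon^{-2}$. Otherwise the stated expression has order $\varepsilon^{-2}$, and Theorem 2 applies.

For the lower bound, take $B_0$ to be an integer and let a monotone design have $F\le\varepsilon$. If $n\ge B$, Theorem 7 gives

$$n\ge\max\Big\{B,\ \frac B{6K}\log\frac1{B\varepsilon^2}\Big\},$$

which suffices. If $n<B$, pad the design to $n'=\max(n,B_0)$ sections and apply Theorem 7 on the band $[1,n']$. This gives $n\ge c\varepsilon^{-2}\ge cB\log(1+1/(B\varepsilon^2))$.

(b) By Theorem 4, either $n\ge c\varepsilon^{-2}$ or $B<Cm\log m$. The second case gives $n\ge cB/\log B$. In the stated range $B/\log B\ge c\varepsilon^{-2}$, and the upper bound follows from (a).

Part (c) follows from Theorems 6 and 1. For (d), take $\varepsilon_0<\tanh\lambda$ and use Theorem 5 with $(1-2\delta)\sinh\lambda>\varepsilon/\sqrt{1-\varepsilon^2}$. ∎

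## 6. Examples

### 6.1. The 3-section transformer [5]

Here $R=10$ and $B=3$. Formula (5) gives $\max|b|^2=81/2000$, so

$$F=9/\sqrt{2081}=0.1972906\ldots,$$

which is the value computed in [5]. This design has $BF^2\approx0.12$, below the transition $B\varepsilon^2\approx1$ in (2). That is consistent with the return to quarter-wave lengths observed there. Our theorems do not establish global optimality for this narrow band.

### 6.2. A very wide band

Keep $R=10$, and take $B=10^6$ and $\varepsilon=0.19$. By (5), the Chebyshev design needs more than $850\,000$ sections. With $m=20\,000$, (11) gives $\sigma<0.1216$, and Lemma 2(a) gives

$$F\le\sigma+4\lambda\sigma^2<0.19.$$

Fewer than $20\,000$ sections, with equal impedance ratios and irregular lengths, therefore meet the same specification.

## 7. Conclusions

The minimax transformer problem changes character at $B\varepsilon^2\approx1$. When $B_0\le B\le\varepsilon^{-2+\delta}$, a monotone design can save only a constant factor over the Chebyshev count. Well above the transition, the number of sections has order $\varepsilon^{-2}$ over every polynomial range of bandwidths, and no choice of impedances improves that order. At fixed tolerance it grows at most logarithmically with the bandwidth.

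The constants are crude, and the constructed designs may be much longer than the classical one. For nonmonotone designs two gaps remain: a factor $O(\log^2(1/\varepsilon))$ below the range in (3), and a factor $O(\log\log B)$ at fixed tolerance. Whether (2) holds for arbitrary impedances throughout its range is left open.
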